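# Cube Root Asymptotics for Infinite-Dimensional M-Estimators: a Series Criterion and an $n^{-1/6}$ Rule in Classification with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general theory of nonregular M-estimation allows the parameter to lie in a Banach space. We ask what remains of cube root asymptotics when the parameter really is a function. We study inverse probability weighted classification with missing labels. The boundary ranges over a bounded convex set, and we assume a linear margin condition, Lipschitz densities and propensities bounded away from zero.

There are two answers. Given a uniformly consistent propensity estimator, the whole boundary converges at rate $n^{1/3}$, for every parameter set generating a given function space, if and only if $\sum_k k^{-1/3}c_k^{2/3}<\infty$. Here the $c_k$ are the Gelfand numbers of the embedding of that space from $L^2$ into $L^1$. In this case the estimator converges weakly in $L^2$ and the $m$ out of $n$ bootstrap is consistent.

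A linear functional whose representer is a feasible direction needs much less. Its error is $O_{\mathbb P}(n^{-1/3}+\delta_n^2)$, where $\delta_n$ bounds the Rademacher rate of the class and the error of the propensity estimator. Thus $\delta_n=O(n^{-1/6})$ suffices, and this exponent is sharp. If $\delta_n=o(n^{-1/6})$, the profile criterion statistic is asymptotically dominated, in increasing convex order, by that of an oracle who knows the nuisance function.

**Keywords** M-estimation · Cube root asymptotics · Gaussian process · Empirical process · Nuisance parameter · $m$ out of $n$ bootstrap · Missing data

**AMS Subject Classification** Primary: 62G20 · 60F17 · Secondary: 60G15 · 62G09 · 62H30

## 1 Introduction

Semiparametric estimation with a smooth criterion rests on two principles. A Hilbert-valued estimator can have a Gaussian limit only if its asymptotic covariance has finite trace. A scalar component can keep the rate $\sqrt n$ when that trace is infinite, typically provided that the nuisance function is estimated faster than $n^{-1/4}$ [refer to Bickel et al. (1993) and Murphy and van der Vaart (2000)]. For criteria built from indicator functions, the rate is $n^{1/3}$ and the limit maximizes a Gaussian process with quadratic drift (Kim and Pollard 1990). We know of no counterpart of either principle in this setting.

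Lee (2012) developed limit theory and the $m$ out of $n$ bootstrap for nonregular estimators in Banach spaces. Delsol and Van Keilegom (2020) allowed a functional nuisance parameter, and Bouzebda et al. (2022) combined the two extensions. The example which the last paper works out is the following. One observes covariates $(X,T)$, and a label $Y\in\{0,1\}$ which is recorded only when $\Delta=1$. With $p(x)=\mathbb P(\Delta=1\mid X=x)$, put

$$\mathbf m_{\theta,p}=\frac{\Delta}{p(X)}\Big(\mathbb 1\{Y=1,\ T\ge\theta(X)\}+\mathbb 1\{Y=0,\ T<\theta(X)\}\Big).$$

The estimator $\theta_n$ maximizes $\mathbb P_n\mathbf m_{\theta,\hat p}$ over $\theta\in\Theta$. In that paper the boundary $\theta(\cdot)$ has finitely many parameters. For linear spaces of boundaries this is forced by its uniform entropy condition (C9), because an infinite-dimensional space shatters arbitrarily large sets. So the question remains: *how much of cube root asymptotics survives when the boundary is infinite-dimensional?*

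Earlier work gives rates for the whole boundary. Mammen and Tsybakov (1999) and Han (2021) treat nonparametric classes under entropy conditions. Mukherjee et al. (2021) obtain the rate $(K\log(n/K)/n)^{1/3}$ for the maximum score estimator in dimension $K$. Chen et al. (2014) put a nonparametric first stage inside the indicator, and recover the cube root limit when that stage converges at least as fast as $n^{-1/3}$; see also Gao et al. (2022). On the Gaussian side, Strait (1966) and Berman (1968) studied path regularity with a Hilbert space parameter. Talagrand (2014) and van Handel (2018) improve the entropy bound on ellipsoids and uniformly convex sets.

The purpose of this paper is to establish both principles for the above estimator, under the assumptions of Sect. 2. The trace is replaced by an explicit series, which is necessary as well as sufficient. The exponent $1/4$ is replaced by $1/6$, for functionals whose representer is a feasible direction. The second result comes from a comparison inequality of Sudakov–Fernique type, which we prove directly for the empirical criterion.

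Section 2 gives the notation and the standing assumptions, and Sect. 3 the results. Section 4 contains concluding remarks. The proofs are in Sect. 5, and the Appendix treats three examples.

## 2 Notation

The observations are i.i.d., $X$ has law $\mu$, and $\theta_0$ is the true boundary. Put $U=T-\theta_0(X)$ and $\xi=2Y-1$. We assume the following throughout, for some constants $c_0,C_0>0$.

**(A1)** $\Delta$ is independent of $(T,Y)$ given $X$, and $p\ge c_0$.

**(A2)** $\mathbb P(U\in du,Y=y\mid X=x)=f_y(u\mid x)\,du$, with $f_y\le C_0$. For $|u|\le2$, the $f_y$ are at least $c_0$ and are $C_0$-Lipschitz in $u$, and $q=f_1-f_0$ satisfies
$$u\,q(u\mid x)\ge c_0u^2,\qquad |q(u\mid x)-\kappa(x)u|\le C_0u^2 .$$

**(A3)** $\hat p$ is a function of $(X_i,\Delta_i)_{i\le n}$ and takes values in $[c_0,1]$.

**(A4)** $\Theta=\theta_0+\Gamma$. The set $\Gamma\ni0$ is a convex Borel subset of the unit ball of a separable Banach space $\mathcal B$ of bounded measurable functions, with the supremum norm.

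Let $g(x)=2f_0(0\mid x)$. Both $g$ and $\kappa$ are bounded above and away from zero. Define

$$\|\gamma\|^2=\int\kappa\gamma^2\,d\mu,\qquad \|\gamma\|_1=\int\frac gp\,|\gamma|\,d\mu .$$

Let $\mathbb H\neq\{0\}$ be the Hilbert space obtained by completing $\mathcal B$ for $\|\cdot\|$, and let $B(r)$ be its ball of radius $r$.

Write $w_i=\Delta_i/p(X_i)$, $\hat w_i=\Delta_i/\hat p(X_i)$ and $\ell(a)=\xi(\mathbb 1\{U\ge a\}-\mathbb 1\{U\ge0\})$. Then

$$N_n(\gamma):=n\mathbb P_n(\mathbf m_{\theta_0+\gamma,\hat p}-\mathbf m_{\theta_0,\hat p})=\sum_{i=1}^n\hat w_i\,\ell_i(\gamma(X_i)),$$

and $\theta_n-\theta_0$ denotes any measurable maximizer of $N_n$ on $\Gamma$.

Let $A_\gamma=\{(x,u):0\le u<\gamma(x)\text{ or }\gamma(x)\le u<0\}$. With independent Rademacher signs $\varepsilon_i$, set

$$R_n(\gamma)=\sum_{i=1}^n\varepsilon_i\mathbb 1_{A_\gamma}(X_i,U_i),\qquad \Phi_n(\lambda)=\mathbb E\sup_{\gamma\in\Gamma}\big(|R_n(\gamma)|-\lambda n\|\gamma\|^2\big).$$

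The quantity $\Phi_n$ is an offset Rademacher complexity in the sense of Liang et al. (2015). Our empirical processes are jointly measurable and indexed by Borel subsets of Polish spaces, so their suprema are universally measurable (Dudley 1999, Chapter 5). The constants $c,C>0$ may change from line to line.

## 3 Main Results

### 3.1 The Limit Process

In this subsection $\mathbb H$ is any separable Hilbert space, and $\mathbb G$ is a centered Gaussian process on it with

$$\mathbb G(0)=0,\qquad \mathbb E(\mathbb G(\gamma)-\mathbb G(\gamma'))^2=\sigma^2(\gamma-\gamma'),\qquad \sigma(t\gamma)=|t|^H\sigma(\gamma).$$

We assume that $0<H\le1$ and that $\sigma$ is bounded on $B(1)$. With $F$ running over closed subspaces, define

$$\sigma_k=\inf_{\operatorname{codim}F<k}\ \sup_{\gamma\in F\cap B(1)}\sigma(\gamma),\qquad S=\sum_{k\ge1}\frac1k\,(k\sigma_k^2)^{1/(2-H)} .$$

**Theorem 3.1**

(i) *If $S<\infty$, then $\mathbb G$ has a version which is weakly continuous on balls, and $\mathbb G-\frac12\|\cdot\|^2$ has a.s. a unique maximizer $Z$. With constants depending only on $H$,*
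$$cS\le\mathbb E\|Z\|^2=\frac{2H}{2-H}\,\mathbb E\max\Big(\mathbb G-\tfrac12\|\cdot\|^2\Big)\le CS .$$

(ii) *If $S=\infty$, the supremum of $\mathbb G$ over any countable dense subset of $B(1)$ is a.s. infinite.*

**Remark 3.2** For $H=1$, $S$ is the trace of the covariance of $Z$. For Chernoff's distribution, the identity in (i) is due to Groeneboom (2011) and Janson (2013). When $\sigma$ is a power of a Hilbert norm, the upper bound is essentially Talagrand's theorem on ellipsoids. Our application needs the case where $\sigma^2$ is an $L^1$ norm, and needs both bounds.

### 3.2 Weak Convergence and the Bootstrap

We return to the model. Let $W$ be white noise with control measure $\nu(dx,du)=(g/p)(x)\,\mu(dx)\,du$, and put $\mathbb G(\gamma)=W(A_\gamma)$. Then $\sigma^2=\|\cdot\|_1$, $H=1/2$, and

$$S=\sum_{k\ge1}k^{-1/3}c_k^{2/3},\qquad c_k=\inf_{\operatorname{codim}F<k}\ \sup_{\gamma\in F\cap B(1)}\|\gamma\|_1 .$$

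Call $\Gamma$ *admissible* if $\bigcup_{t>0}t\Gamma$ is dense in $\mathbb H$.

Let $M_i$ be the multiplicity of observation $i$ in a resample of size $m$ drawn with replacement. Let $\theta_m^*$ maximize the criterion of the resample, with a propensity estimator $\hat p^*$. We introduce the following assumptions.

**(B1)** $\max_i|\hat p(X_i)-p(X_i)|\to0$ in probability.

**(BB1)** $m\to\infty$ and $m=o(n)$. The estimator $\hat p^*$ is a function of $(X_i,\Delta_i,M_i)_{i\le n}$ with values in $[c_0,1]$, and $\max_{i:M_i>0}|\hat p^*(X_i)-p(X_i)|\to0$ in probability.

**Theorem 3.3**

(i) *Assume $S<\infty$. Then, with $C$ depending only on $c_0$ and $C_0$,*
$$\mathbb E\|\theta_n-\theta_0\|^2\le C(Sn^{-2/3}+n^{-1}).$$
*If $\Gamma$ is admissible and (B1) holds, then $n^{1/3}(\theta_n-\theta_0)\Rightarrow Z$ in $\mathbb H$. If (BB1) also holds, then $m^{1/3}(\theta_m^*-\theta_n)\Rightarrow Z$ conditionally on the data, in probability.*

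(ii) *Assume $S=\infty$ and (B1). For every admissible $\Gamma$, $n^{-1/3}\sup_\Gamma N_n\to\infty$ in probability. For some admissible $\Gamma$, $n^{1/3}\|\theta_n-\theta_0\|\to\infty$ in probability along a subsequence.*

**Remark 3.4** No entropy or bracketing condition is imposed, and $\hat p$ needs no rate. In Sect. 6.3, part (i) applies although Dudley's entropy integral for $\mathbb G$ diverges.

### 3.3 Linear Functionals

Now $\Gamma=\Gamma_n$ may depend on $n$, and $S$ may be infinite. Fix $v\in\mathcal B$ with $\|v\|=1$, and let $t_n=\langle v,\theta_n-\theta_0\rangle$. The component of $\theta$ orthogonal to $v$ is a functional nuisance parameter which sits inside the indicator. For some sequence $\delta_n\to0$, assume the following.

**(C1)** $\pm r_0v\in\Gamma_n$ for some fixed $r_0>0$.

**(C2)** $\Phi_n(\lambda)=O(n\delta_n^2)$ for every $\lambda>0$.

**(C3)** $\mathbb E\,n^{-1}\sum_i(\hat p(X_i)-p(X_i))^2=O(\delta_n^2)$.

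**Remark 3.5** Condition (C2) is the usual route to $\|\theta_n-\theta_0\|=O_{\mathbb P}(\delta_n)$; see Lemma 5.2. It holds with $\delta_n=n^{-1/4}$ if $\mathbb E\sup_\Gamma|R_n|=O(\sqrt n)$. In a linear space of dimension $K$ we have $S\le CK^{2/3}$, so Proposition 5.3 gives (C2) with $\delta_n=(K/n)^{1/3}$.

Let $\Gamma^0=\{\gamma\in\Gamma:\langle v,\gamma\rangle=0\}$, let $\mathbb W$ be a two-sided Brownian motion, and put

$$\Lambda_n=n^{-1/3}\Big(\sup_\Gamma N_n-\sup_{\Gamma^0}N_n\Big),\qquad \Lambda=\max_t\Big(\|v\|_1^{1/2}\,\mathbb W(t)-\tfrac12t^2\Big).$$

Thus $\Lambda_n$ is the profile criterion statistic for testing the value of the functional. Its limit is $\Lambda$ when the nuisance is known, that is, when $\Gamma$ is a segment in the direction $v$.

**Theorem 3.6** *Assume (C1)–(C3).*

(i) *We have $t_n=O_{\mathbb P}(n^{-1/3}+\delta_n^2)$.*

(ii) *If $\delta_n=o(n^{-1/6})$, then $\Lambda_n$ is tight, and every weak limit point $\Lambda'$ satisfies*
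$$\mathbb E(\Lambda'-a)_+\le\mathbb E(\Lambda-a)_+\quad\text{for all }a\ge0 .$$
*In particular, let $a_\alpha$ be the $(1-\alpha)$-quantile of $\Lambda$ and $b_\alpha=\mathbb E(\Lambda\mid\Lambda>a_\alpha)$. Then $\limsup_n\mathbb P(\Lambda_n\ge b_\alpha)\le\alpha$.*

Part (i) holds for every choice of maximizer, and in that form it is sharp.

**Proposition 3.7** *Let $p=\hat p=1$, and let $X$ be uniform on $[0,1]$ and independent of $(U,Y)$. Let $\Gamma$ consist of the functions bounded by one and constant on each of $K$ equal cells. Let $v$ be constant and $\delta_n=(K/n)^{1/3}$. For each $\beta\in(1/2,1)$ there is a sequence of pairs $(n,K)$, with $n\to\infty$ and $K\asymp n^\beta$, along which the following holds. With probability at least $c$, two maximizers have values of $\langle v,\cdot\rangle$ at least $c\delta_n^2$ apart.*

**Remark 3.8** Condition (B2) of Bouzebda et al. (2022) bounds the increments in the parameter of interest uniformly over the nuisance. With a nuisance inside the indicator, that supremum carries its complexity into the leading term. We compare expected profiles instead, so that the complexity enters only through $\delta_n^2$. Inference from the criterion function was proposed by Lee and Yang (2020). In (ii), the critical value depends on the model only through the scale factor $\|v\|_1^{2/3}$.

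## 4 Concluding Remarks

The whole boundary has a cube root limit only in the thin spaces where $S<\infty$. Smooth linear functionals keep at least the cube root rate in much larger classes, including Hölder balls of any order above half the dimension. When $S=\infty$, we do not identify the limit law of $t_n$, whose exact rate may be faster than $n^{1/3}$. The estimation of $\|v\|_1$, the computation of $\theta_n$ and misspecified boundaries are not addressed.

## 5 Mathematical Developments

Put $s=2/(2-H)$. Since $\sigma_k$ decreases, $S\asymp\sum_{j\ge0}(2^{j/2}\sigma_{2^j})^s$. The function $\sigma$ is subadditive.

**Lemma 5.1** *Let $\Xi(\rho)\ge0$ be nondecreasing in $\rho$, with $\|\Xi(\rho)\|_{L^3}\le A\rho^H+A'$. Then $\mathbb E\sup_\rho(\Xi(\rho)-\lambda\rho^2)\le C(A^s\lambda^{1-s}+A')$.*

*Proof* Let $y=A^s\lambda^{1-s}+A'$ and $\lambda\rho_0^2=y$. Then $\|\Xi(2^l\rho_0)\|_{L^3}\le2^{l+1}y$. Since $(a-b)_+\le a^3/b^2$, the supremum is at most $\Xi(\rho_0)+\sum_{l\ge0}\Xi(2^{l+1}\rho_0)^3/(4^ly)^2$. This has mean at most $Cy$. □

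**Proof of Theorem 3.1** We may assume $S>0$.

*Step 1: upper bound.* Let $S<\infty$ and $a_j=\sup_i2^{-|i-j|/8}2^{i/2}\sigma_{2^i}$. Then

$$\sum_ja_j^s\le CS,\qquad a_i\le2^{|i-j|/8}a_j. \tag{1}$$

Choose $F_j$ of codimension less than $2^j$ on which $\sigma(\gamma)\le\beta_j\|\gamma\|^H$, where $\beta_j=2^{1-j/2}a_j$. Let $E_j$ be the orthogonal complement of $F_0\cap\dots\cap F_{j+1}$ in $F_0\cap\dots\cap F_j$. Its dimension is less than $2^{j+1}$. Write $\gamma_j$ for the projection of $\gamma$ on $E_j$, and $\Pi_J\gamma=\sum_{j<J}\gamma_j$. Note that $\gamma-\Pi_J\gamma\in F_J$.

Put $r_j(\gamma)=\max_{i\le j}2^{i-j}\|\gamma_i\|$, so that $\sum_jr_j(\gamma)^2\le\frac43\|\gamma\|^2$. Define

$$\Xi_j(\rho)=\sup\{|\mathbb G(\Pi_{j+1}\gamma)-\mathbb G(\Pi_j\gamma)|:r_j(\gamma)\le\rho\}.$$

The variables in this supremum have standard deviation at most $\beta_j\rho^H$. For $\eta\le1$, approximate each $\gamma_i$ within $\rho(\eta4^{i-j})^{1/H}$. Since $\beta_i\le2^{j-i}\beta_j$, this gives a net of radius $4\eta\beta_j\rho^H$ in $L^2$. Its log-cardinality is at most

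$$C\sum_{i\le j}2^i\big(j-i+\log(2/\eta)\big)\le C2^j\log(2/\eta).$$

Dudley's bound and Gaussian concentration give $\|\Xi_j(\rho)\|_{L^3}\le Ca_j\rho^H$. By Lemma 5.1, for all $\gamma$,

$$\sum_{j\ge J}|\mathbb G(\Pi_{j+1}\gamma)-\mathbb G(\Pi_j\gamma)|\le\tfrac43\lambda\|\gamma\|^2+V_{J,\lambda},\qquad \mathbb EV_{J,\lambda}\le C\lambda^{1-s}\sum_{j\ge J}a_j^s. \tag{2}$$

Optimizing in $\lambda$ shows that $\mathbb G\circ\Pi_J$ converges a.s., uniformly on balls. The limit is weakly continuous on balls. It is a version of $\mathbb G$ because $\beta_J\to0$. Taking $J=0$ gives

$$\mathbb E\sup_{B(r)}|\mathbb G|\le Cr^HS^{1/s},\qquad \mathbb G\le\tfrac14\|\cdot\|^2+V\quad\text{with }\mathbb EV\le CS. \tag{3}$$

*Step 2: the maximizer.* The function $\mathbb G-\frac12\|\cdot\|^2$ is weakly upper semicontinuous on balls and tends to $-\infty$, so it attains its maximum.

For uniqueness we use a convexity argument in the spirit of Pimentel (2014). For a unit vector $e$, the function

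$$t\mapsto\max_\gamma\big(\mathbb G(\gamma)-\tfrac12\|\gamma\|^2+t\langle e,\gamma\rangle\big)$$

is finite and convex. The increments of $\mathbb G$ are stationary, so the probability that this function is differentiable at $t$ does not depend on $t$. By Fubini's theorem that probability is one. Hence all maximizers share the value $\langle e,\gamma\rangle$ a.s. Let $e$ run through an orthonormal basis.

By scaling, $\varphi(\lambda)=\mathbb E\max(\mathbb G-\frac\lambda2\|\cdot\|^2)$ equals $\lambda^{1-s}\varphi(1)$. Also $\varphi(\lambda)\ge\varphi(1)-\frac12(\lambda-1)\mathbb E\|Z\|^2$ for all $\lambda>0$. Therefore $\mathbb E\|Z\|^2=2(s-1)\varphi(1)$, which is the stated identity.

*Step 3: lower bound.* Here $S$ may be infinite. Choose orthonormal vectors $e_k$ successively with $\sigma(e_k)\ge\tau_k/2$, where $\tau_k$ is the supremum of $\sigma$ on the unit ball of $\{e_1,\dots,e_{k-1}\}^\perp$. Then $\tau_k$ decreases and $\tau_k\ge\sigma_k$.

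Fix $J$ with $\tau_{2^J}>0$, and put $b_j=2^{j/2}\tau_{2^j}$ for $j\le J$. Call $j$ a *peak* if $b_i\le2^{|i-j|/8}b_j$ for all $i\le J$. For each $i$, an index $j$ maximizing $2^{-|i-j|/8}b_j$ is a peak. Hence

$$\sum_{i\le J}b_i^s\le C\sum_{\text{peaks}}b_j^s .$$

Let $j$ be a peak and $\tau=\tau_{2^j}$. Let $F$ be the span of the $e_k$ with $2^{j-1}<k\le2^j$, and let $D$ be its dimension. On $F$ we have $\sigma(\gamma)\le2\tau\|\gamma\|^H$, and $\sigma(e_k)\ge\tau/2$.

We construct a packing of $F\cap B(1)$ by the Dvoretzky–Milman method. By Schoenberg's theorem, $e^{-\sigma^2}$ is the characteristic function of a symmetric $2H$-stable law on $F$. Thus $\sigma^2(\gamma)=\int|\langle\gamma,x\rangle|^{2H}\pi(dx)$ for some measure $\pi$ (Samorodnitsky and Taqqu 1994, Theorem 2.4.3). For $\zeta\sim N(0,I/D)$ on $F$, concavity gives

$$\mathbb E\sigma^2(\zeta)=c\int(\|x\|^2/D)^H\pi(dx)\ge\frac cD\sum_k\sigma^2(e_k)\ge c\tau^2 .$$

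Since $\mathbb E\sigma^4(\zeta)\le C\tau^4$, the Paley–Zygmund inequality gives $\mathbb P(\sigma(\zeta)\ge2c_1\tau)\ge c$ for some $c_1\in(0,1)$. The sets $\{\sigma\ge2c_1\tau\}$ and $\{\sigma\le c_1\tau\}$ are at distance at least $(c_1/2)^{1/H}$. Gaussian concentration therefore yields $\mathbb P(\sigma(\zeta)\le c_1\tau)\le Ce^{-cD}$.

Let $P_j$ be a maximal $c_1\tau/2$-separated subset of $F\cap B(1)$, for the metric $\sigma$, containing $0$ and $e_{2^j}$. Two independent $N(0,I/2D)$ vectors each lie in $B(1)$ with probability at least $1/2$. So they are within $c_1\tau/2$ of a common point of $P_j$ with probability at least $1/(4|P_j|)$. Their difference is distributed as $\zeta$. Together with $|P_j|\ge2$, this gives $\log|P_j|\ge c2^j$.

For $\eta>0$, put $\rho_j=\eta b_j^{s/2}$ and $d_j=\tau_{2^j}\rho_j^H=\eta^H2^{-j/2}b_j^s$. For peaks $i<j$ we have $d_j\le2^{-(j-i)/4}d_i$. Keep only the peaks in one residue class modulo a large constant $L$, chosen to carry at least $1/L$ of $\sum b_j^s$.

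Consider the points $\gamma_z=\sum_j\rho_jz_j$ with $z_j\in P_j$. If $z$ and $z'$ first differ at $j$, then

$$\sigma(\gamma_z-\gamma_{z'})\ge c_1d_j/2-4\sum_{l>j}d_l\ge c_1d_j/4 .$$

Apply the Sudakov–Fernique inequality to the process $c\sum_jd_jg_{z|j}$, where the $g_{z|j}$ are independent standard normal variables indexed by the initial segments of $z$. Choosing the $z_j$ one after another gives

$$\mathbb E\max_z\mathbb G(\gamma_z)\ge c\sum_jd_j2^{j/2}=c\eta^H\sum_jb_j^s .$$

By orthogonality, $\|\gamma_z\|^2\le\eta^2\sum_jb_j^s$. For small $\eta$, the expected maximum of $\mathbb G-\frac12\|\cdot\|^2$ over this finite set is thus at least $c\sum_{i\le J}b_i^s$. Letting $J$ increase proves (i).

*Step 4.* Let $S=\infty$. By Step 3 and Lemma 5.1, the expected supremum of $\mathbb G$ over the unit ball of a finite-dimensional subspace can be made arbitrarily large. Since $\sigma$ is continuous, the same holds for finite subsets of any dense subset of $B(1)$. These suprema have variance at most $\sigma_1^2$, and (ii) follows. □

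We return to the model. Symmetrization and the contraction principle for bounded multipliers hold for all convex functions of a process. We may therefore use them in the presence of the offset $\lambda n\|\gamma\|^2$.

**Lemma 5.2** *There is $\lambda_0>0$ such that $\mathbb E\sup_\Gamma(N_n(\gamma)+\lambda_0n\|\gamma\|^2)\le C\Phi_n(\lambda_0)$.*

*Proof* We have $\ell(\gamma(X))=\zeta\mathbb 1_{A_\gamma}(X,U)$ with $\zeta=-\xi\operatorname{sgn}U$. On $\{|U|\le1\}$, $\mathbb E(\zeta\mid X,U)=-|q|/(f_0+f_1)$. So we can write $\zeta=(1-\chi)\varepsilon-\chi$ there, where $\chi$ is Bernoulli with conditional mean $|q|/(f_0+f_1)$ and $\varepsilon$ is an independent sign. Hence

$$N_n(\gamma)=\sum_i\hat w_i(1-\chi_i)\varepsilon_i\mathbb 1_{A_\gamma}(X_i,U_i)-\sum_i\hat w_i\chi_i\mathbb 1_{A_\gamma}(X_i,U_i). \tag{4}$$

By (A3), the signs are independent of the weights, so contraction applies to the first sum. The second sum is at least $\sum_i\Delta_i\chi_i\mathbb 1_{A_\gamma}(X_i,U_i)$, whose mean is at least $cn\|\gamma\|^2$. Symmetrize its centered part, and share this mean between the two offsets and the term $\lambda_0n\|\gamma\|^2$. □

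The next proof separates a Gaussian scale from a counting scale, as in Giné and Zinn (1984). The point is that $S<\infty$ controls both. The sequence $a_j$ is that of (1).

**Proposition 5.3** *Let $S<\infty$, $J\ge0$, and let $\mathcal T\subset B(r)\times B(r)$ be Borel. Then*

$$\mathbb E\sup_{\mathcal T}|R_n(\gamma)-R_n(\gamma')|\le C\Big(\sqrt n\,\mathbb E\sup_{\mathcal T}|\mathbb G(\gamma)-\mathbb G(\gamma')|+2^J+nr2^{-J}a_J^2\Big). \tag{5}$$

*Consequently,*

$$\mathbb E\sup_{B(r)}|R_n|\le C(\sqrt{nr}\,S^{3/4}+1),\qquad \Phi_n(\lambda)\le C(\lambda^{-1/3}Sn^{1/3}+1). \tag{6}$$

*Proof* Let $\phi_j(x)=\sum e(x)e$, summed over an orthonormal basis of $E_j$. On $E_j$ we have $\|\gamma\|_1\le4\cdot2^{-j}a_j^2\|\gamma\|$. Averaging this over a standard Gaussian $\gamma\in E_j$ gives

$$\int\|\phi_j\|\,d\mu\le C2^{-j/2}a_j^2 .$$

So $\phi=\sum_j\phi_j$ converges a.e., and $\gamma(x)=\langle\gamma,\phi(x)\rangle$ a.e. By separability, one null set serves for all $\gamma\in\mathcal B$. We use this formula to define $\gamma(x)$ for all $\gamma\in\mathbb H$.

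*Cells.* Let $L$ multiply $E_i$ by $4^{J-i}$ for $i<J$ and leave the other blocks unchanged. Put $\mathcal K=\{\gamma:\|L\gamma\|\le2r\}$. Nets of mesh $r8^{i-J}$ in the blocks $i<J$ cover $B(r)$ by at most $\exp(C2^J)$ cells $\gamma^0+\mathcal K$. The elements of $\mathcal K$ are the functions $\langle z,\psi(\cdot)\rangle$ with $\|z\|\le1$, where $\psi=2rL^{-1}\phi$. By (1),

$$b:=\sup_{\mathcal K}\int|\gamma|\,d\mu\le Cr2^{-J}a_J^2,\qquad b':=\int\|\psi\|\,d\mu\le Cr2^{-J/2}a_J^2 .$$

*Oscillation in a cell.* Let $V_i=U_i-\gamma^0(X_i)$, which has a bounded conditional density. The oscillation of $R_n$ on the cell is at most $2Q$, where $Q=\sup_{\gamma\in\mathcal K}\#\{i:|V_i|\le|\gamma(X_i)|\}$. For $\eta>0$,

$$\mathbb 1\{|V|\le|\gamma|\}\le\mathbb 1\{|V|\le\eta\|\psi\|\}+\mathbb 1\{|V|>\eta\|\psi\|\}\min(1,\gamma^2/V^2).$$

The two terms on the right have means at most $C\eta b'$ and $Cb$. Center the second term and sum over $i$. By symmetrization and the Lipschitz contraction principle (Ledoux and Talagrand 1991, Theorem 4.12), the expected supremum of this sum is at most

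$$C\,\mathbb E\Big\|\sum_i\varepsilon_i\frac{\psi(X_i)}{V_i}\mathbb 1\{|V_i|>\eta\|\psi(X_i)\|\}\Big\|\le C(nb'/\eta)^{1/2}.$$

Taking $\eta=(nb')^{-1/3}$ gives

$$\mathbb EQ\le C\big(nb+(nb')^{2/3}\big)\le C(2^J+nr2^{-J}a_J^2).$$

The variable $Q$ is self-bounding, so $\log\mathbb Ee^Q\le(e-1)\mathbb EQ$ (Boucheron et al. 2013, Theorem 6.12). The maximum of $Q$ over all cells therefore obeys the same bound in mean.

*Between cells.* Choose one pair of $\mathcal T$ in each product of cells that meets $\mathcal T$. Consider the corresponding functions $\mathbb 1_{A_\gamma}-\mathbb 1_{A_{\gamma'}}$, together with $0$.

By Bernstein's inequality and two-metric chaining (Talagrand 2014, Theorem 2.2.23), the expected Rademacher supremum over this finite class is at most $C(\sqrt n\,\mathfrak g_2+\mathfrak g_1)$. Here $\mathfrak g_2$ and $\mathfrak g_1$ are Talagrand's functionals for $L^2(\mathbb P)$ and for the supremum norm. Cardinality gives $\mathfrak g_1\le C2^J$. The law of $(X,U)$ is at most $C\nu$, so the majorizing measure theorem (ibid., Theorem 2.4.1) bounds $\mathfrak g_2$ by a constant times the Gaussian expectation in (5). This proves (5).

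For the first part of (6), take $\mathcal T=B(r)\times\{0\}$ and $2^J\asymp1+\sqrt{nr}\,S^{3/4}$, and use (3) and $a_J^2\le CS^{3/2}$. Hoffmann-Jørgensen's inequality gives the same bound in $L^3$. Lemma 5.1 then gives the second part. □

**Proof of Theorem 3.3** (i) Since $N_n(\theta_n-\theta_0)\ge0$, the risk bound follows from Lemma 5.2 and (6).

*The local process.* Fix $B=B(R)$, and let $\Gamma^{(n)}=n^{1/3}\Gamma$. Apply contraction to the first sum in (4) and monotonicity to the second. With (6) and (B1), this shows that $\hat w_i$ may be replaced by $w_i$. That is, uniformly on $\Gamma^{(n)}\cap B$,

$$n^{-1/3}N_n(n^{-1/3}\gamma)=\mathbb G_n(\gamma)-\rho_n(\gamma)+o_{\mathbb P}(1).$$

Here $\mathbb G_n$ is the centered process with the true weights, and

$$\rho_n(\gamma)=n^{2/3}\iint_0^{n^{-1/3}\gamma(x)}q(u\mid x)\,du\,\mu(dx).$$

The covariances of $\mathbb G_n$ tend to $\nu(A_\gamma\cap A_{\gamma'})$, and its summands are $O(n^{-1/3})$. So its marginals converge to those of $\mathbb G$.

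Since $\|\gamma-\Pi_J\gamma\|_1\le\beta_J^2\|\gamma\|$, the norm $\|\cdot\|_1$ metrizes the weak topology of $B$. Thus $\mathbb G$ is uniformly continuous on $(B,\|\cdot\|_1)$. Apply (5) with $r=Rn^{-1/3}$ and $2^J\asymp\eta n^{1/3}$. After division by $n^{1/3}$, its last two terms are $O(\eta+Ra_J^2/\eta)$, and $a_J\to0$. Hence $\mathbb G_n$ is asymptotically equicontinuous, and $\mathbb G_n\Rightarrow\mathbb G$ in $\ell^\infty(B)$.

*The maximizers.* The drift need not converge uniformly, so we argue directly. Suppose that $z_n\to z$ uniformly on $B$, that $z$ is weakly continuous, and that $z-\frac12\|\cdot\|^2$ has a unique maximizer $\gamma^*$ on $B$. Let $\gamma_n$ maximize $z_n-\rho_n$ on $\Gamma^{(n)}\cap B$ up to $o(1)$. We claim that $\|\gamma_n-\gamma^*\|\to0$.

Along a subsequence, $\gamma_n\to\gamma$ weakly, in $L^1$ and a.e. Fatou's lemma gives $\liminf\rho_n(\gamma_n)\ge\frac12\|\gamma\|^2$. Moreover $\rho_n\to\frac12\|\cdot\|^2$ pointwise on the dense set $\bigcup_n\Gamma^{(n)}\cap B$. It follows that $\gamma=\gamma^*$ and $\rho_n(\gamma_n)\to\frac12\|\gamma^*\|^2$.

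By Scheffé's lemma, the integrands in $x$ defining $\rho_n(\gamma_n)$ converge in $L^1(\mu)$. They dominate $c\gamma_n^2$, so $\gamma_n^2$ is uniformly integrable. This proves the claim.

The almost sure representation theorem (van der Vaart and Wellner 1996, Theorem 1.10.4) now gives, for closed $F\subset\mathbb H$,

$$\limsup_n\mathbb P\big(n^{1/3}(\theta_n-\theta_0)\in F\cap B\big)\le\mathbb P(Z\in F)+\mathbb P(\|Z\|>R).$$

Let $R\to\infty$ and use the risk bound.

*The bootstrap.* Constants may now depend on $S$ and $R$. The bootstrap criterion is $\sum_{l\ge1}N_{I_l}$, where $I_l=\{i:M_i\ge l\}$ and $N_I$ is the sum over $I$ with the weights given by $\hat p^*$. We have

$$\sum_l|I_l|=m,\qquad \mathbb E|I_l|\le m(m/n)^{l-1}/l!\,.$$

Given the multiplicities, each layer $I_l$ is an i.i.d. sample, and the signs in (4) remain independent of the weights. Applying Lemma 5.2 and (6) to each layer gives

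$$\lambda_0m\,\mathbb E\|\theta^*_m-\theta_0\|^2\le C\sum_l\mathbb E|I_l|^{1/3}\le Cm^{1/3}.$$

Next, let $I$ be independent of the data, with $|I|\le m$. By (4) and (6),

$$m^{-1/3}\,\mathbb E\sup_{\Gamma\cap B(Rm^{-1/3})}|N_I|\le C(\mathbb E|I|/m)^{1/3}.$$

So the layers $l\ge2$ are negligible in the local process.

Take two conditionally independent resamples. Their first layers share at most $m^2/n=o(m)$ indices on average, and these are negligible too. What remains are two disjoint samples of size $m(1+o_{\mathbb P}(1))$. By the preceding argument, the two versions of $m^{1/3}(\theta_m^*-\theta_0)$ converge jointly to independent copies of $Z$.

Hence, for bounded continuous $f$, the conditional mean of $f(m^{1/3}(\theta^*_m-\theta_0))$ tends to $\mathbb Ef(Z)$ in $L^2$. This is the device of Hoeffding (1952). Since $\mathbb H$ is separable, conditional weak convergence in probability follows. Finally, $m^{1/3}(\theta_n-\theta_0)\to0$ in probability.

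(ii) On every finite-dimensional subspace of $\mathcal B$, the local process converges as above. Theorem 3.1(ii) then gives the first assertion.

For the second, choose $h_k$ in the unit ball of $\mathcal B$, linearly independent in $\mathbb H$ and with dense span. We take $\Gamma=\{\sum_kz_kh_k:|z_k|\le\omega_k\}$, and choose the $\omega_k\in(0,2^{-k}]$ recursively.

Let $V_K(R)$ be the supremum of $\mathbb G$ on the ball of radius $R$ in $\operatorname{span}(h_1,\dots,h_K)$. Its mean is $\sqrt R\,\mathbb EV_K(1)$, which tends to infinity with $K$. Its variance is at most $R\sigma_1^2$.

At stage $j$, put $R=j+1$. Choose $K$ larger than at the previous stage and such that

$$\mathbb P\big(V_K(4R)-8R^2>V_K(R)+2\big)>1-1/j .$$

Fix the remaining $\omega_k$ with $k\le K$, and let $\Gamma'$ be the truncation of $\Gamma$ to these coordinates. Take $n=n_j$ large. With probability at least $1-2/j$, the supremum of $N_n$ on $\Gamma'$ exceeds its supremum on $\Gamma'\cap B(Rn^{-1/3})$ by $n^{1/3}$, and $n^{1/3}>K/c_0$.

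Almost surely, no $K+1$ of the points $(X_i,U_i)$ lie on the graph of one element of the span. So there is $\eta_j\le1/n$ such that, with probability at least $1-1/j$, no such graph passes within $\eta_j$ of $K+1$ points. Require $\sum_{k>K}\omega_k\le\eta_j$.

On these events, truncation changes $N_n$ by at most $K/c_0$ and the norm by at most $C/n$. Thus every maximizer on $\Gamma$ satisfies $n_j^{1/3}\|\gamma\|\ge j$ with probability at least $1-3/j$. □

We turn to linear functionals. Constants may now depend on $r_0$ and on the constants in (C2) and (C3). Write $t=t(\gamma)=\langle v,\gamma\rangle$.

**Lemma 5.4** *Assume (C1)–(C3) and fix $\eta\in(0,1]$. For all sufficiently small $r>0$, there are a process $W_n$ and a variable $\kappa_n$, described in the proof, such that for every bounded measurable $\psi$,*

$$\mathbb E\sup_{\gamma\in\Gamma,\,|t|\le r}\big(N_n(\gamma)+\psi(t)\big)-\mathbb E\sup_{\Gamma^0}N_n\le\mathbb E\sup_{|t|\le r}\Big(W_n(t)-\tfrac12\kappa_nt^2+\psi(t)\Big)+C_\eta nr(r^2+\delta_n^2). \tag{7}$$

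*Proof* We replace the observations one at a time, as in Lindeberg's method.

Put $h=h(\gamma)=(\gamma-tv)/(1+|t|/r_0)$. This is a convex combination of $\gamma$ and one of $\pm r_0v$, so $h\in\Gamma^0$. Thus

$$\gamma=h+a,\qquad a=tv+|t|h/r_0 .$$

Let $\mathcal J=\{\gamma\in\Gamma:|t|\le r\}$. In Steps 1–3 we fix $X=x$, a weight $w\in[0,1/c_0]$ and a bounded function $y$ on $\mathcal J$. All functions of the covariate are evaluated at $x$.

*Step 1: the gain from one observation.* For $z>0$, let $L_z=\{y>\sup y-z\}$. For a function $b$ on $\mathcal J$, let $b^+$ and $b^-$ be its supremum and infimum on $L_z$. For any $A\subset\mathcal J$,

$$\sup(y+w\mathbb 1_A)-\sup y=\int_0^w\mathbb 1\{A\cap L_z\ne\emptyset\}\,dz .$$

Apply this with $A=\{b\le U\}$ when $Y=1$, and with $A=\{b>U\}$ when $Y=0$. With $\Psi_k(u)=\int_0^uf_k$, we obtain

$$\mathbb E\sup\big(y+w\ell(b)\big)-\sup y=\int_0^wJ_z(b)\,dz,\qquad J_z(b)=\Psi_0(b^+)-\Psi_1(b^-). \tag{8}$$

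*Step 2: a pointwise inequality.* Fix $z$ and any $\gamma_*\in L_z$, with associated values $t_*,h_*,a_*$. Put $O_t=t^+-t^-$ and $O_h=h^+-h^-$. We have $|a|\le Cr$, so all arguments below lie in $[-2,2]$. Also

$$a^+-a^-\le|v|O_t+C(|h_*|O_t+rO_h).$$

Now $\gamma^+\le h^++a^+$ and $\gamma^-\ge h^-+a^-$. The densities are Lipschitz and equal $g/2$ at zero. Therefore

$$J_z(\gamma)\le\Psi_0(h^++a_*)-\Psi_1(h^-+a_*)+\tfrac12g|v|O_t+C(|h_*|+r)O_t+CrO_h .$$

In the increments $\Psi_k(h^\pm+a_*)-\Psi_k(h^\pm)$, replacing $h^\pm$ by $h_*$ costs at most $CrO_h$. Hence

$$J_z(\gamma)\le J_z(h)-\int_{h_*}^{h_*+a_*}q+\tfrac12g|v|O_t+C(|h_*|+r)O_t+CrO_h .$$

We use three estimates. First, by (A2),

$$\int_{h_*}^{h_*+a_*}q=\kappa t_*vh_*+\tfrac12\kappa t_*^2v^2+O(rh_*^2+r^3).$$

Second, since $O_t\le2r$, we have $C(|h_*|+r)O_t\le\eta O_t+C_\eta rh_*^2$ for small $r$. Third, $f_k\ge c_0$ gives

$$J_z(h)\ge c_0O_h-Ch_*^2. \tag{9}$$

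By (9), $CrO_h\le\omega J_z(h)+C'rh_*^2$ with $\omega=Cr/c_0$. Altogether,

$$J_z(\gamma)\le(1+\omega)J_z(h)+k(x)O_t+d(\gamma_*), \tag{10}$$

where

$$k=\tfrac12g|v|+\eta,\qquad d(\gamma)=-\kappa tvh-\tfrac12\kappa t^2v^2+C_\eta(rh^2+r^3).$$

*Step 3: the replacement.* Let $\mathbf e$ be a random function on $\mathcal J$ of one of the following types.

1. $\mathbf e=w\ell(h)$, where $(U,Y)$ has subdensities $(1+\omega)f_0$ and $(1+\omega)f_1$ on $[-1,1]$.
2. $\mathbf e=w\ell(t)$, where both subdensities equal $k(x)$ on $[-r,r]$.
3. $\mathbf e=wd/c_0$, with probability $c_0$.
4. $\mathbf e=0$, with the remaining probability.

The first three types have total mass at most $(1+\omega)(1-4c_0)+Cr+c_0$. This is less than one for small $r$.

By (8), types 1 and 2 contribute $\int_0^w[(1+\omega)J_z(h)+kO_t]\,dz$ to $\mathbb E\sup(y+\mathbf e)-\sup y$. Type 3 contributes at least $w\limsup_ld(\gamma_l)$, where $(\gamma_l)$ is any maximizing sequence for $y$. Such a sequence eventually lies in every $L_z$. So (8) and (10) give

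$$\mathbb E\sup\big(y+w\ell(\gamma)\big)\le\mathbb E\sup(y+\mathbf e).$$

Condition on $(X_i,\Delta_i)_{i\le n}$. The weights $\hat w_i$ are then fixed and the observations are independent. Replacing them successively, we get

$$\mathbb E\sup_{\mathcal J}(N_n+\psi)\le\mathbb E\sup_{\mathcal J}\Big(N'(h)+W_n(t)+\sum_i\chi_i'\hat w_id_i(\gamma)+\psi(t)\Big). \tag{11}$$

Here $N'$ and $W_n$ collect the terms of types 1 and 2. The variables $\chi_i'=\mathbb 1\{\text{type }3\}/c_0$ are i.i.d. with mean one, and independent of the original sample. Put $\kappa_n=\sum_i\chi_i'\hat w_i(\kappa v^2)(X_i)$.

*Step 4: separation.* For a constant $K$ to be chosen, the right side of (11) is at most

$$\mathbb E\sup_{|t|\le r}\big(W_n(t)-\tfrac12\kappa_nt^2+\psi(t)\big)+C_\eta nr^3+\mathrm I+r\,\mathrm{II},$$

where

$$\mathrm I=\mathbb E\sup_{\Gamma^0}\big(N'(h)+Krn\|h\|^2\big),$$

$$\mathrm{II}=\mathbb E\sup_{\Gamma^0}\Big(\Big|\sum_i\chi'_i\hat w_i(\kappa vh)(X_i)\Big|+C_\eta\sum_ih(X_i)^2-Kn\|h\|^2\Big).$$

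In II, replacing $\hat w_i$ by $w_i$ costs at most $C\sum_i(\hat w_i-w_i)^2+C\sum_ih(X_i)^2$. The first of these sums is controlled by (C3). After the replacement, the linear sum is centered, because $\langle v,h\rangle=0$.

With $f=f_0+f_1$, we have

$$h(X)=\mathbb E\Big[\frac{\operatorname{sgn}U}{f}\mathbb 1_{A_h}\Bigm|X\Big],\qquad h(X)^2=\mathbb E\Big[\frac{2|U|}{f}\mathbb 1_{A_h}\Bigm|X\Big].$$

The multipliers are bounded on $A_h$. Choose $K$ large enough to absorb the mean of the quadratic sums and leave a positive offset. Jensen's inequality, symmetrization, contraction and (C2) then give $\mathrm{II}\le C_\eta n\delta_n^2$.

For I, keep each term of $N'$ independently with probability $1/(1+\omega)$, and multiply the result by $1+\omega$. This produces a copy of $(1+\omega)N_n$ on $\Gamma^0$ whose conditional mean is $N'$. Put $\omega'=\max(\omega,Kr/\lambda_0)$, which is at most one for small $r$. By Jensen's inequality,

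$$\mathrm I\le(1+\omega-\omega')\,\mathbb E\sup_{\Gamma^0}N_n+\omega'\,\mathbb E\sup_{\Gamma^0}\big(N_n+\lambda_0n\|h\|^2\big).$$

Since $\sup_{\Gamma^0}N_n\ge0$, Lemma 5.2 gives $\mathrm I\le\mathbb E\sup_{\Gamma^0}N_n+C_\eta rn\delta_n^2$. This proves (7). □

**Proof of Theorem 3.6** Given the positions of its jumps, $W_n$ is a two-sided walk with bounded symmetric steps. Doob's inequality gives $\|\sup_{|t|\le r}|W_n(t)|\|_{L^2}\le C\sqrt{nr}$. Also $\mathbb E|\kappa_n-n|\le C(\sqrt n+n\delta_n)$, by (C3) and $\|v\|=1$.

(i) Take $\eta=1$ and $\psi(t)=nt^2/2$ in (7). The difference of the two suprema on the left is nonnegative. It is at least $nt_n^2/2$ when $|t_n|\le r$. Using $r^2\delta_n\le r^3+r\delta_n^2$, we obtain

$$n\,\mathbb E\,t_n^2\mathbb 1\{|t_n|\le r\}\le C(\sqrt{nr}+nr^3+nr\delta_n^2).$$

Therefore

$$\mathbb P(r/2<|t_n|\le r)\le C\big((nr^3)^{-1/2}+r+\delta_n^2/r\big).$$

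Sum over dyadic $r$ between $A(n^{-1/3}+\delta_n^2)$ and a small constant $r_1$. The sum is at most $C(A^{-3/2}+r_1+A^{-1})$. By Lemma 5.2 and (C2), $\mathbb P(|t_n|>r_1)\to0$. This proves (i).

(ii) Take $r=Rn^{-1/3}$ and $\psi(t)=an^{1/3}\mathbb 1\{t=0\}$. Let $\Lambda_{n,R}$ be defined like $\Lambda_n$, with $\mathcal J$ in place of $\Gamma$. After division by $n^{1/3}$, the left side of (7) is $\mathbb E\max(a,\Lambda_{n,R})$. The remainder is $C_\eta R(R^2n^{-1/3}+n^{1/3}\delta_n^2)$, which tends to zero.

By Donsker's theorem for triangular arrays, $n^{-1/3}W_n(n^{-1/3}\cdot)$ converges on $[-R,R]$ to a Brownian motion. Its variance parameter is

$$\lim_n\frac1n\sum_i2\hat w_i^2k(X_i)=\|v\|_1+2\eta\,\mathbb E\frac1{p(X)} .$$

Also $\kappa_n/n\to1$, and the suprema are bounded in $L^2$. Letting $n\to\infty$ and then $\eta\to0$ gives

$$\limsup_n\mathbb E(\Lambda_{n,R}-a)_+\le\mathbb E(\Lambda-a)_+ .$$

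By (i), $\limsup_n\mathbb P(\Lambda_n\ne\Lambda_{n,R})\to0$ as $R\to\infty$. Tightness and the inequality for $\Lambda'$ follow by truncation. Finally,

$$\mathbb P(\Lambda'\ge b_\alpha)\le\frac{\mathbb E(\Lambda-a_\alpha)_+}{b_\alpha-a_\alpha}\le\alpha ,$$

and the portmanteau theorem completes the proof. □

**Proof of Proposition 3.7** Consider one cell with $k$ observations. Let $\varphi_k$ be the expected maximum of its criterion, $D_k$ the diameter of its set of maximizers, and $\hat b_k$ one maximizer.

The criterion is integer-valued, so $L_z$ is the set of maximizers for $0<z\le1$. By (8), (9) and $\int_0^bq\ge0$,

$$c_0\mathbb ED_k-C\mathbb E\hat b_k^2\le\varphi_{k+1}-\varphi_k\le C_0\mathbb ED_k .$$

Theorem 3.3 and its proof, in dimension one, give $\mathbb E\hat b_k^2\le Ck^{-2/3}$ and $\varphi_k\asymp k^{1/3}$ for large $k$. Averaging over leave-one-out samples shows that $\varphi_k/k$ decreases, so $\varphi_{k+1}-\varphi_k\le\varphi_k/k$. Hence $\mathbb ED_k\le C(1+k)^{-2/3}$. The same bound holds for $\mathbb ED_k^2$, because $D_k\le2$.

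Let $\bar D_n$ be the average of the diameters over the $K$ cells. It is proportional to the diameter of the set of values of $\langle v,\cdot\rangle$ at the maximizers. The cells are independent given their counts, and $K\ge n^{2/5}$. Therefore

$$\mathbb E\bar D_n^2\le C(K/n)^{4/3}+CK^{-1}(K/n)^{2/3}\le C\delta_n^4 .$$

For fixed $K$, the quantity $\mathbb E\sup_\Gamma N_n$ is of order $K^{2/3}n^{1/3}$ when $n/K$ is large. It increases by at most $C_0\mathbb E\bar D_n$ from $n$ to $n+1$. Take $n_0\asymp K^{1/\beta}$ and a large constant $L$. Then some $n\in[n_0,Ln_0]$ satisfies $\mathbb E\bar D_n\ge c\delta_n^2$. The Paley–Zygmund inequality concludes the proof. □

## 6 Appendix: Applications

Assumptions (A1)–(A4) remain in force. In Sects. 6.1 and 6.2, the propensity estimator is assumed to have root mean square error $o(n^{-1/6})$, in the sense of (C3).

### 6.1 Hölder Boundaries

Let $X\in[0,1]^d$. Let $\Theta$ be bounded in $C^\alpha$, with $\theta_0$ in its $C^\alpha$-interior, and suppose $\alpha>d/2$. Then both parts of Theorem 3.6 hold for every $v\in C^\alpha$ with $\|v\|=1$.

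Only (C2) needs checking, and for this we may assume $\alpha<d$. A uniform $\eta$-net of $\Gamma$ has log-cardinality at most $C\eta^{-d/\alpha}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). The largest number of observations within $\eta$ of one graph in the net has mean at most $C(n\eta+\eta^{-d/\alpha})$. Chaining on the net contributes $C(\sqrt n\,\eta^{(1-d/\alpha)/2}+\eta^{-d/\alpha})$. With $\eta=n^{-\alpha/(\alpha+d)}$,

$$\Phi_n(\lambda)\le Cn^{d/(\alpha+d)}=o(n^{2/3}).$$

For comparison, when $\alpha>d$ the standard rate for the whole boundary is $n^{-\alpha/(3\alpha+d)}$, which is slower than $n^{-1/3}$ for every $\alpha$.

### 6.2 Partially Linear Binary Choice with Missing Data

Let $X=(X',X'')$, where $X'$ is a bounded scalar and $X''\in[0,1]^d$. Take $\theta(X)=\beta X'+h(X'')$, and maximize the weighted score jointly in $(\beta,h)$. Let the parameter set be convex and bounded in $\mathbb R\times C^\alpha$, with the truth in its interior and $\alpha>d/2$. Put

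$$\bar x(X'')=\frac{\mathbb E(\kappa X'\mid X'')}{\mathbb E(\kappa\mid X'')},\qquad v=\frac{X'-\bar x}{\|X'-\bar x\|},$$

and assume that $\bar x\in C^\alpha$ and $\|X'-\bar x\|>0$. Then (C1) holds, and $t_n=\|X'-\bar x\|(\beta_n-\beta_0)$. The entropy bound of Sect. 6.1 is unchanged. Hence the unsmoothed profile maximum score estimator satisfies

$$\beta_n-\beta_0=O_{\mathbb P}(n^{-1/3}).$$

### 6.3 Splines with Infinitely Many Knots

Let $X\ge0$ have density comparable to $\pi_k$ on $[k-1,k)$, where $c\pi_k\le\pi_{k+1}\le\pi_k$. Let $\mathcal B$ consist of the continuous linear splines with integer knots that vanish at infinity. Then

$$\|\gamma\|^2\asymp\sum_k\pi_k\gamma(k-1)^2,\qquad \|\gamma\|_1\asymp\sum_k\pi_k|\gamma(k-1)| .$$

Passing to equivalent norms changes $S$ by a bounded factor. For the norms on the right, the Gaussian problem splits into independent Chernoff problems, with expected maxima proportional to $\pi_k^{1/3}$. Theorem 3.1 therefore gives

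$$S\asymp\sum_k\pi_k^{1/3}.$$

For $\pi_k\asymp k^{-3}(\log(k+1))^{-a}$, the criterion of Theorem 3.3 holds exactly when $a>3$. A volume comparison on the first $k$ coordinates shows that $B(1)$ needs at least $2^k$ balls of $\|\cdot\|_1$-radius $c(k\pi_k)^{1/2}$. Dudley's integral for $\mathbb G$ is thus at least $c\sum_jj^{-a/4}$. For $3<a\le4$ this integral diverges, while the cube root limit and the $m$ out of $n$ bootstrap remain valid under the conditions of Theorem 3.3(i).
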